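# Optimal Weak Factor Estimation for High-Dimensional Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how weak the factors of an approximate factor model can be if they are to be estimated from $N$ series observed over $T$ periods. Let $\theta$ be the smallest eigenvalue of $\Lambda'\Lambda$, where $\Lambda$ is the loadings matrix. Suppose the errors have a bounded covariance matrix and are near-epoch dependent with coefficients of order $m^{-a}$, $a>1/2$. Then consistent estimation is possible if and only if $\theta/\theta^*\to\infty$, where
$$\theta^*\asymp 1+\sqrt{N/T}+N/T^{a+1/2},$$
and the minimax rate of the mean absolute error is $\theta^{-1/2}+\theta^*/\theta$. Principal components, in contrast, require $\theta\gg 1+N/T$. The optimal rate is attained in polynomial time by a split-sample version of the centroid method. It needs only two moments, no cross-sectional independence and no bound on the ratio of the factor strengths.

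For the strongly mixing model of Daniele, Pohlmeier and Zagidullina (2019), we prove that their exponent $1/2$ is the true critical strength exponent once the condition on the sample length is corrected. We also find the critical exponent for sparse loadings.

## 1 Introduction

Approximate factor models underlie many methods for large panels, from covariance estimation and portfolio choice to macroeconomic forecasting. Their classical theory (Bai and Ng, 2002; Bai, 2003) treats pervasive factors, for which the eigenvalues of $\Lambda'\Lambda$ grow like $N$. Empirical spectra suggest that many factors are much weaker. This raises a basic question: how strong must a factor be for any method to recover it?

Daniele, Pohlmeier and Zagidullina (2019), henceforth DPZ, let these eigenvalues grow like $N^\beta$ and allow serially and cross-sectionally dependent errors. They state that the factors are consistently estimated if $\beta\ge1/2$ and $\log N=o(T)$, and they call the limit $1/2$ necessary. That limit comes from a step in their proof and is not supported by a lower bound. Poignard and Terada (2023) work with essentially the same range.

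The later theory of principal components (PCA) points to a different answer. Bai and Ng (2023) obtain the mean squared error
$$O_p\Big(\frac1\theta+\frac{N^2}{T^2\theta^2}\Big),\qquad \theta=N^\beta, \tag{1}$$
under the condition $\theta\gg N/T$. In the short panels admitted by DPZ, this excludes every $\beta<1$. Choi and Yuan (2024) and Fan, Yan and Zheng (2024) refine the inference theory for PCA. Lyu and Yuan (2025) reweight the periods and recover the factors from a consistent estimate of the loading space, which for unrestricted loadings again needs $\theta\gg N/T$.

More is known when the periods are independent. For i.i.d. Gaussian errors, Cai and Zhang (2018) find the minimax squared rate $1/\theta+N/(T\theta^2)$. Zhang, Cai and Wu (2022) allow heteroskedasticity, Agterberg, Lubberts and Priebe (2022) allow dependence along one dimension of the panel, and Zhou and Chen (2025) allow unequal strengths. These results need tail conditions well beyond a finite variance, and they do not cover dependence along both dimensions.

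In this paper we obtain the exact threshold and the minimax rate under dependence along both dimensions, without logarithmic losses. If serial dependence decays geometrically and $\log N=o(T)$, the threshold is $1+\sqrt{N/T}$. Unknown serial correlation, cross-sectional dependence and heavy tails then cost nothing relative to i.i.d. Gaussian noise. Slower decay adds a third term, which no estimator can avoid and which approaches the PCA condition as $a\downarrow1/2$. To our knowledge, both the upper bound in this generality and this lower bound are new.

Our estimator combines several existing ideas. Products between two subsamples were used for i.i.d. data by Yata and Aoshima (2010), where the exponent $1/2$ also appears. Extracting factors with sign vectors is the centroid method of Thurstone (1931), in the rectangular form of Choulakian (2006). Guédon and Vershynin (2016) showed the value of the cut norm when the spectral norm behaves badly. Our last step is related to the split-sample instruments of Anatolyev and Mikusheva (2022) and the diversified projections of Fan and Liao (2022).

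Section 2 introduces the model and the estimator. Section 3 states the results and Section 4 concludes. All proofs are in the Supplement.

We write $\pi_{\min}(A)$ for the smallest eigenvalue of $A$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ the usual vector norms. The cut norm of a matrix is
$$\|A\|_\square=\max_{\|b\|_\infty,\|z\|_\infty\le1}b'Az=\max_{\|z\|_\infty\le1}\|Az\|_1 .$$
Limits are taken as $N,T\to\infty$. The model may change with $(N,T)$, while the constants in the assumptions stay fixed.

## 2 Centroid Based Factor Estimation

### 2.1 The Approximate Factor Model

We consider the model of Chamberlain and Rothschild (1983),
$$x_t=\Lambda f_t+u_t,\qquad t=1,\dots,T,$$
where $\Lambda$ is a non-random $N\times r$ matrix and $r$ is fixed.

**Assumption 2.1 (Strength of the factors).** The matrix $\Theta=\Lambda'\Lambda$ satisfies $\pi_{\min}(\Theta)\ge\theta\ge1$.

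No upper bound on $\Theta$ is imposed, so pervasive and very weak factors may coexist. Since the factors are identified only up to a linear transformation, we use the loss
$$L(\hat f)=\inf_{H\in\mathbb R^{r\times r}}\frac1T\sum_{t=1}^T\|H\hat f_t-f_t\|,$$
and call an estimator consistent if $L(\hat f)=o_p(1)$.

Let $\tilde f_t=\Theta^{-1}\Lambda'x_t$ be the infeasible least squares estimator with known loadings. Its residual is $e_t=(I_N-\Lambda\Theta^{-1}\Lambda')u_t$. Because $\Lambda'e_t=0$,
$$x_t'x_s=\tilde f_t'\Theta\tilde f_s+e_t'e_s. \tag{2}$$
For nearby periods the last term can be of order $N$, which is what limits PCA. For distant periods it is much smaller. We therefore use only distant pairs.

### 2.2 The Split Centroid Estimator

Fix $\rho\in(0,1]$. The *centroid algorithm* for an $n\times n$ matrix $K$ starts from $K_0=K$. At step $j$ it selects any $b_j,z_j\in\{-1,1\}^n$ with
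$$d_j:=b_j'K_{j-1}z_j\ge\rho\|K_{j-1}\|_\square, \tag{3}$$
and sets $K_j=K_{j-1}-d_j^{-1}K_{j-1}z_jb_j'K_{j-1}$, or $K_j=0$ if $d_j=0$. Its output is $B=(b_1,\dots,b_r)$ and $Z=(z_1,\dots,z_r)$. For a suitable absolute constant $\rho$, step (3) takes polynomial time (Section S.2).

Let $n=\lfloor T/5\rfloor$ and define an early, a middle and a late block:
$$A_1=\{1,\dots,n\},\quad A_0=\{2n+1,\dots,3n\},\quad A_2=\{T-n+1,\dots,T\}.$$
Let $X_A$ be the matrix with columns $x_t$, $t\in A$. For $l=1,2$, apply the algorithm to $X_{A_0}'X_{A_l}$, with results $B^{(l)},Z^{(l)},d_j^{(l)}$. Put
$$\hat\Lambda=X_{A_0}B^{(1)}/n,\qquad W_l=X_{A_l}Z^{(l)}/n .$$
The *split centroid estimator* is
$$\hat f_t=(W_l'\hat\Lambda)^{-1}W_l'x_t,\qquad l=\begin{cases}1,&t>2n,\\2,&t\le2n,\end{cases} \tag{4}$$
with $\hat f_t=0$ if the inverse does not exist. This is a cross-sectional regression of $x_t$ on $\hat\Lambda$, with instruments taken from a block far from $t$. The matrix $\hat\Lambda$ need not be consistent for the loadings.

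If $r$ is unknown, we estimate it by $\hat r=\min\{j\ge0:d^{(1)}_{j+1}\le\tau n^2\}$ for a threshold $\tau$.

## 3 Large Sample Properties

**Assumption 3.1 (Factors).** There are constants $c_f,C_f>0$ such that, with probability tending to one, $T^{-1}\sum_t\|f_t\|\le C_f$ and
$$\frac1n\sum_{t\in A_l}|v'f_t|\ge c_f\|v\|\qquad\text{for all }v\in\mathbb R^r,\ l=0,1,2 .$$

**Assumption 3.2 (Idiosyncratic errors).** We have $\mathbb Eu_t=0$. There are independent random elements $(\varepsilon_t)_{t\in\mathbb Z}$, constants $\sigma>0$ and $a>1/2$, and numbers $\delta_m\le(m+1)^{-a}$ such that, for all $t$, all $m\ge0$ and all unit vectors $v$,
$$\|v'u_t\|_{L^2}\le\sigma,\qquad \big\|v'u_t-\mathbb E[v'u_t\mid\varepsilon_{t-m},\dots,\varepsilon_{t+m}]\big\|_{L^2}\le\sigma\delta_m .$$
We say that the assumption holds *in sub-Gaussian form* if it holds with the sub-Gaussian norm in place of the $L^2$ norm.

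Assumption 3.1 holds for any fixed stationary ergodic factor process with a nonsingular covariance matrix. The first inequality of Assumption 3.2 says that the error covariance matrix has bounded eigenvalues. The second is near-epoch dependence. It holds, for instance, for $u_t=\sum_{j\ge0}C_j\varepsilon_{t-j}$ with $\|C_j\|=O(j^{-a-1/2})$ and centered innovations with bounded covariance matrices. The errors need not be stationary, and they may depend on the factors.

The critical strength is
$$\theta^*=1+\sqrt{\frac NT}+\frac{N\,\delta_{\lfloor T/10\rfloor}}{\sqrt T}. \tag{5}$$

### 3.1 Consistency of the Split Centroid Estimator

**Theorem 3.1 (Convergence Rates for the Split Centroid Estimator).** *Let Assumptions 2.1, 3.1 and 3.2 hold, and let $\theta/\theta^*\to\infty$. There is a random matrix $H$ with $\|H\|+\|H^{-1}\|=O_p(1)$ such that the following hold.*

*(i) The mean absolute errors satisfy*
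$$\frac1T\sum_t\|H\hat f_t-\tilde f_t\|=O_p\Big(\frac{\theta^*}{\theta}\Big),\qquad \frac1T\sum_t\|H\hat f_t-f_t\|=O_p\Big(\frac1{\sqrt\theta}+\frac{\theta^*}{\theta}\Big).$$

*(ii) If Assumption 3.2 holds in sub-Gaussian form and $T^{-1}\sum_t\|f_t\|^2=O_p(1)$, the same rates hold for the root mean squared errors.*

*(iii) If $\theta^*=o(\tau)$ and $\tau=o(\theta)$, then $\mathbb P(\hat r=r)\to1$.*

The proof is in Section S.1.1. The estimator (4) uses no knowledge of $\theta$, $\sigma$ or $(\delta_m)$. The mean squared error in part (ii) is at most of order
$$\frac1\theta+\frac N{T\theta^2}+\frac{N^2}{T^{2a+1}\theta^2},$$
which never exceeds the order of (1). The gain is real: Proposition S.1 shows that PCA can be asymptotically uncorrelated with the factor whenever $\theta=o(N/T)$, already for MA(1) errors.

The theorem also matters for pervasive factors. Let $\theta\asymp N$, let $\delta_m$ decay geometrically and let $\log N=o(T)$. Then $H\hat f_t$ differs from the known-loadings estimator by $o_p(N^{-1/2})$ on average. The corresponding expansion for PCA in Bai (2003) uses $\sqrt N/T\to0$.

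### 3.2 Optimality of the Split Centroid Estimator

**Theorem 3.2 (Minimax Lower Bound).** *Let $\delta_m=(m+1)^{-a}$ with $a>1/2$. There is $c>0$, depending only on $a$, such that the following holds for all large $N,T$ and all $\theta\ge1$. For every estimator $\hat f$ there is a strictly stationary one-factor model with $\theta\le\|\Lambda\|^2\le3\theta$ in which*
$$\mathbb P\Big(L(\hat f)\ge c\min\Big\{1,\ \frac1{\sqrt\theta}+\frac{\theta^*}\theta\Big\}\Big)\ge\frac12 .$$
*The model satisfies Assumption 3.1 and the sub-Gaussian form of Assumption 3.2, with absolute constants $c_f,C_f,\sigma$. Its errors are cross-sectionally uncorrelated and have mean zero given the factors. If the last term of (5) is omitted, the errors can be taken i.i.d. standard normal.*

The proof is in Section S.1.2. The part for i.i.d. errors is a version, for our loss, of the bound of Cai and Zhang (2018). The last term of (5) comes from errors whose conditional autocovariance exactly offsets a perturbation of the factor. Since the root mean square dominates the mean, the bound also matches Theorem 3.1(ii).

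**Corollary 3.1 (Critical Factor Strength).** *Consider all sequences of models satisfying Assumptions 2.1, 3.1 and 3.2. If $\delta_m=(m+1)^{-a}$, an estimator that is consistent along all of them exists if and only if*
$$\frac{\theta}{1+\sqrt{N/T}+N/T^{a+1/2}}\to\infty .$$
*If $\delta_m$ decays geometrically and $\log N=o(T)$, one exists if and only if $\theta/(1+\sqrt{N/T})\to\infty$.*

### 3.3 Consistency under Strong Mixing

We now turn to the data generating process of DPZ, which uses mixing in place of near-epoch dependence.

**Assumption 3.3 (Strong mixing).** The process $(f_t,u_t)$ is strictly stationary, with $\mathbb Eu_t=0$, $\mathbb Eu_tf_t'=0$ and $\mathbb Ef_tf_t'=I_r$. The eigenvalues of $\mathbb Eu_tu_t'$ lie in a fixed interval $[c_2,c_1]\subset(0,\infty)$. For positive constants $b_1,b_2,r_1,r_2,r_3,C_\alpha$, all $y>0$ and all $h\ge1$,
$$\mathbb P(|u_{it}|>y)\le e^{-(y/b_1)^{r_1}},\qquad \mathbb P(|f_{kt}|>y)\le e^{-(y/b_2)^{r_2}},\qquad \alpha(h)\le e^{-C_\alpha h^{r_3}},$$
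where $\alpha(h)$ is the strong mixing coefficient of $(f_t,u_t)$.

**Theorem 3.3 (The Exponent One Half).** *Let Assumptions 2.1 and 3.3 hold with $\theta\asymp N^\beta$.*

*(i) If $\beta\ge1/2$ and $\log N=o(T^{r_3})$, the split centroid estimator is consistent.*

*(ii) If $\beta<1/2$ and $T=O(N^{1-2\beta})$, no estimator is consistent along all such sequences of models.*

*(iii) If $\beta<1$ and $T^{r_3}=o(\log N)$, no estimator is consistent along all such sequences of models.*

*Parts (ii) and (iii) hold for every $C_\alpha$ and $r_3$, with suitable fixed tail and eigenvalue constants.*

The proof is in Section S.1.3. By (i) and (ii), $1/2$ is exactly the smallest exponent that works for all sample lengths with $\log N=o(T^{r_3})$. This confirms the limit proposed by DPZ, although through a different estimator. If $r_3<1$, part (iii) is compatible with their condition $\log N=o(T)$. The factor consistency stated in their Theorem 3.1 therefore cannot hold in full generality.

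### 3.4 Sparse Factor Loadings

Weakness alone does not imply sparsity, since all loadings may be equally small. The last result shows when sparsity lowers the threshold.

**Theorem 3.4 (Critical Exponent under Sparsity).** *Let $T=\lceil N^\gamma\rceil$ and $k=\lceil N^\kappa\rceil$, with $\gamma>0$ and $0<\kappa\le1$. Let $\beta>0$ and*
$$\beta^*=\min\{\kappa-\gamma,\ (1-\gamma)/2\}.$$
*Suppose that Assumptions 3.1 and 3.2 hold, that $\delta_m$ decays faster than every power, and that each moment of $u_{it}$ is uniformly bounded. Suppose some unknown $k$ rows of $\Lambda$ form a matrix $\Lambda_S$ with $\pi_{\min}(\Lambda_S'\Lambda_S)\ge N^\beta$.*

*If $\beta>\beta^*$, a consistent estimator exists. If $\beta<\beta^*$, none exists, even for one factor with at most $k$ non-zero loadings and i.i.d. normal errors.*

The proof is in Section S.1.4. The hypothesis covers sparse weak factors together with pervasive ones. Sparsity lowers the exponent only if $k$ is polynomially smaller than $\sqrt{NT}$. The two branches of $\beta^*$ are familiar from sparse clustering with i.i.d. Gaussian noise (Jin, Ke and Wang, 2017). The estimator we use on the branch $\kappa-\gamma$ requires a combinatorial search.

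## 4 Conclusions

Under near-epoch dependence, the factors of an approximate factor model can be estimated exactly when their strength dominates (5), and the split centroid estimator attains the minimax rate throughout that range. With quickly decaying dependence, the requirement $N/T$ of principal components is replaced by its square root.

Two questions remain open. Under strong mixing alone, we have found the critical exponent that is uniform in $T$, but not its sharp dependence on $T$. Our bounds also concern averages over time, and inference for a given period near the threshold would need further arguments.

---

# Supplement

## S.1 Proofs

### S.1.1 Consistency of the Split Centroid Estimator

The first two lemmas are deterministic. The next two bound the noise.

**Lemma S.1.** *Suppose the centroid algorithm gives $d_1,\dots,d_r>0$, and let $G=B'KZ$. Then $G$ is invertible and $K_r=K-KZG^{-1}B'K$. Moreover, with $C=C(r,\rho)$,*
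$$\|G^{-1}\|\le \frac{C}{\min_{j\le r}d_j},\qquad \|KZG^{-1}v\|_1\le C\|v\|,\qquad \|G^{-1}B'Kz\|\le C\|z\|_\infty .$$

**Proof.** Let $p_j=K_{j-1}z_j/d_j$ and $q_j=K_{j-1}'b_j/d_j$ be the columns of $P$ and $Q$, and let $D=\operatorname{diag}(d_1,\dots,d_r)$. Then $K=PDQ'+K_r$. By (3), $\|p_j\|_1,\|q_j\|_1\le1/\rho$.

Induction on $j$ gives $K_jz_i=0$ and $b_i'K_j=0$ for $i\le j$. Hence $B'P$ and $Z'Q$ are lower triangular with unit diagonal. Their entries are bounded by $1/\rho$, so their inverses are bounded by a constant $C(r,\rho)$. It also follows that
$$KZ=PD(Q'Z),\qquad B'K=(B'P)DQ',\qquad G=(B'P)D(Q'Z).$$
Therefore $KZG^{-1}=P(B'P)^{-1}$, $G^{-1}B'K=(Q'Z)^{-1}Q'$ and $KZG^{-1}B'K=PDQ'$. All claims follow. ∎

Let $J_1=\{2n+1,\dots,T\}$ and $J_2=\{1,\dots,3n\}$. The set $J_l$ contains $A_0$ and every period for which (4) uses $W_l$. Its distance from $A_l$ exceeds $n$. Let $E_A$ have columns $e_t$, $t\in A$, and let $\tilde F_l$ have rows $\tilde f_t'$, $t\in A_l$. Define
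$$\Delta=n^{-2}\max_{l=1,2}\|E_{J_l}'E_{A_l}\|_\square,\qquad \Delta_2=n^{-1}\max_{l=1,2}\|E_{J_l}'E_{A_l}\|,\qquad \xi_t=Z^{(l)\prime}E_{A_l}'e_t/n,$$
with $l$ in $\xi_t$ chosen as in (4). Since the columns of $Z^{(l)}$ are sign vectors,
$$\sum_t\|\xi_t\|\le2rn\Delta,\qquad \sum_t\|\xi_t\|^2\le2rn\Delta_2^2. \tag{S.1}$$

**Lemma S.2.** *Suppose that $\sum_t\|\tilde f_t\|\le C_0n$ and $\|\tilde F_lv\|_1\ge c_0n\|v\|$ for all $v$ and $l=0,1,2$. There are $c,C>0$, depending only on $r,\rho,c_0,C_0$, such that the following hold whenever $\Delta\le c\theta$.*

*(i) $d^{(l)}_j\ge c\theta n^2$ for $j\le r$, and $d^{(l)}_{r+1}\le C\Delta n^2$.*

*(ii) The matrix $H=\tilde F_0'B^{(1)}/n$ satisfies $\|H\|+\|H^{-1}\|\le C$, and for every $t$,*
$$\|H\hat f_t-\tilde f_t\|\le C\theta^{-1}\big(\|\xi_t\|+\Delta\|\tilde f_t\|\big).$$

**Proof.** Fix $l$ and omit it from $K,B,Z,G,d_j$. By (2),
$$K=\tilde F_0\Theta\tilde F_l'+R,\qquad R=E_{A_0}'E_{A_l},\qquad \|R\|_\square\le\Delta n^2 .$$

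*Step 1: the first $r$ values $d_j$.* The convex set $\{\tilde F_l'z:\|z\|_\infty\le1\}$ has support function $\|\tilde F_lv\|_1$, so it contains the ball of radius $c_0n$. Hence there is a matrix $Z^0$ with entries in $[-1,1]$ and $\tilde F_l'Z^0=c_0nI_r$.

For $j\le r$, the matrix $K-K_{j-1}$ has rank below $r$. Choose $v$ with $\|v\|_1=1$ and $(K-K_{j-1})Z^0v=0$. Then
$$\|K_{j-1}\|_\square\ge\|KZ^0v\|_1\ge c_0n\|\tilde F_0\Theta v\|_1-\Delta n^2\ge\big(c_0^2\theta/\sqrt r-\Delta\big)n^2 .$$
Thus $d_j\ge c\theta n^2$, and Lemma S.1 gives $\|G^{-1}\|\le C/(\theta n^2)$.

*Step 2: relevance of the instruments.* Put
$$M=\Lambda'W_l=\Theta\tilde F_l'Z/n,\qquad V=n^2MG^{-1},\qquad H_l=\tilde F_0'B/n .$$
Clearly $\|H_l\|\le C$. We have $\tilde F_0V/n=KZG^{-1}-RZG^{-1}$. By Lemma S.1 and Step 1, the columns of this matrix have $l_1$-norm at most $C+C\Delta/\theta$. The lower bound on $\tilde F_0$ then gives $\|V\|\le C$.

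Multiplying the same identity by $B'$ gives $H_l'V=I_r-B'RZG^{-1}$. The last term has norm at most $C\Delta/\theta\le1/2$ for small $c$. Hence $\|H_l^{-1}\|\le C$ and $\|V^{-1}\|\le C$. Since $M=VG/n^2$,
$$\|M^{-1}\|\le C/\theta. \tag{S.2}$$

*Step 3: the value $d_{r+1}$.* Let $\|z\|_\infty\le1$ and $z^*=z-ZG^{-1}B'Kz$. By Lemma S.1, $\|z^*\|_\infty\le C$, $K_rz=Kz^*$ and $B'Kz^*=0$. For $y=\Theta\tilde F_l'z^*$, the last equation reads $nH_l'y=-B'Rz^*$. So $\|y\|\le C\Delta n$, and
$$\|K_rz\|_1\le\|\tilde F_0y\|_1+\|Rz^*\|_1\le C\Delta n^2 .$$
This proves (i).

*Step 4: the estimator.* Note that $H=H_1$. By (2),
$$W_l'x_t=M'\big(\tilde f_t+M'^{-1}\xi_t\big),\qquad W_l'\hat\Lambda=M'(H+\mathcal E),$$
where $\mathcal E=n^{-2}M'^{-1}Z'R'B^{(1)}$. By (S.2), $\|\mathcal E\|\le C\Delta/\theta$, so $H+\mathcal E$ has a bounded inverse for small $c$. Therefore
$$H\hat f_t=\big(I_r-\mathcal E(H+\mathcal E)^{-1}\big)\big(\tilde f_t+M'^{-1}\xi_t\big),$$
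and (ii) follows from (S.2). ∎

For a matrix $Y$ with columns $y_t$, write
$$\nu(Y)=\max_{\|z\|_\infty\le1}\|Yz\|=\max_{\|v\|\le1}\sum_t|v'y_t|.$$
Then $\|Y'\tilde Y\|_\square\le\nu(Y)\nu(\tilde Y)$.

**Lemma S.3.** *Let $Y$ and $\tilde Y$ have $p$ and $\tilde p$ columns in $\mathbb R^N$. Suppose all these columns are independent, with second moment matrices bounded by $I_N$. Then*
$$\mathbb E\,\nu(Y)\le p+4\sqrt{Np},\qquad \mathbb E\|Y'\tilde Y\|_\square\le p\tilde p+4p\sqrt{N\tilde p}+4\tilde p\sqrt{Np}.$$
*If the columns are also centered with sub-Gaussian norm at most one, then*
$$\mathbb E\|Y\|^2\le C(p+N),\qquad \mathbb E\|Y'\tilde Y\|^2\le C(p\tilde p+Np+N\tilde p).$$

**Proof.** Let $w=\sum_t\epsilon_ty_t$ with independent random signs $\epsilon_t$, so that $\mathbb E\|w\|^2\le Np$. Let $\mathcal V\subset\mathbb R^N$ be compact. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) gives
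$$\mathbb E\sup_{v\in\mathcal V}\Big|\sum_t\epsilon_t|v'y_t|\Big|\le2\,\mathbb E\sup_{v\in\mathcal V}|v'w| .$$
Together with symmetrization and $\mathbb E|v'y_t|\le\|v\|$, this yields
$$\mathbb E\sup_{v\in\mathcal V}\sum_t|v'y_t|\le p\sup_{v\in\mathcal V}\|v\|+4\,\mathbb E\sup_{v\in\mathcal V}|v'w|. \tag{S.3}$$
Taking $\mathcal V$ to be the unit ball gives the first bound.

For the second, condition on $\tilde Y$ and take $\mathcal V=\{\tilde Yz:\|z\|_\infty\le1\}$. The two suprema on the right of (S.3) are $\nu(\tilde Y)$ and $\sum_s|\tilde y_s'w|$. Now apply the first bound to $\tilde Y$, and use $\mathbb E(\tilde y_s'w)^2\le\mathbb E\|w\|^2\le Np$.

A matrix with $p$ independent centered columns in $\mathbb R^d$, each of sub-Gaussian norm at most one, has expected squared spectral norm at most $C(p+d)$. This follows from the net argument for Theorem 4.4.5 in Vershynin (2018), and it gives the third bound. For the fourth, assume $\tilde p\le p$ by symmetry. Conditioning on $\tilde Y$ and applying the same fact to the columns $\tilde Y'y_t$ gives $\mathbb E\|Y'\tilde Y\|^2\le Cp\,\mathbb E\|\tilde Y\|^2\le Cp(\tilde p+N)$. ∎

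**Lemma S.4.** *Under Assumption 3.2, $\Delta=O_p(\theta^*)$. Under its sub-Gaussian form, also $\Delta_2=O_p(\theta^*)$.*

**Proof.** As a fixed orthogonal projection of $u_t$, the vector $e_t$ satisfies Assumption 3.2. We use the standard dyadic decomposition into finitely dependent pieces.

Let $\bar m=\lfloor T/10\rfloor$ and $m_j=\min\{2^j-1,\bar m\}$, where $j$ runs from $0$ to the first index with $m_j=\bar m$. Write $e_t^{[m]}=\mathbb E[e_t\mid\varepsilon_{t-m},\dots,\varepsilon_{t+m}]$, and set
$$y_t^{(0)}=e_t^{[0]},\qquad y_t^{(j)}=e_t^{[m_j]}-e_t^{[m_{j-1}]}\quad(j\ge1).$$
These vectors are centered. Conditional expectation contracts both norms in Assumption 3.2. Hence, for unit $v$, the relevant norm of $v'y_t^{(j)}$ is at most $\sigma_j=\sigma2^{-a(j-1)}$. Put $q_j=2m_j+1\le2^{j+1}$. Since $a>1/2$,
$$\sum_j\sigma_j\sqrt{q_j}\le C. \tag{S.4}$$

Within a residue class of $t$ modulo $q_j$, the vectors $y_t^{(j)}$ are independent. All pieces indexed by $J_l$ are independent of those indexed by $A_l$, because $2\bar m\le n$. The class sizes $p$ satisfy $\sum p\le T$ and $\sum\sqrt p\le\sqrt{q_jT}$. Summing Lemma S.3 over classes and over pairs of classes gives
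$$\mathbb E\,\nu(Y^{(j)})\le\sigma_j\big(T+4\sqrt{NTq_j}\big),$$
$$\mathbb E\big\|Y^{(j)\prime}_{J_l}Y^{(i)}_{A_l}\big\|_\square\le\sigma_j\sigma_i\big(T^2+4T\sqrt{NT}(\sqrt{q_j}+\sqrt{q_i})\big).$$
Let $\bar E=\sum_jY^{(j)}$, whose columns are $e_t^{[\bar m]}$. By (S.4),
$$\nu(\bar E)=O_p\big(T+\sqrt{NT}\big),\qquad \|\bar E_{J_l}'\bar E_{A_l}\|_\square=O_p\big(T^2+T\sqrt{NT}\big).$$

The remainder $E^\circ=E-\bar E$ satisfies $\mathbb E\|E^\circ\|_F^2\le\sigma^2NT\delta_{\bar m}^2$. So $\nu(E^\circ)\le\sqrt T\|E^\circ\|_F=O_p(T\sqrt N\delta_{\bar m})$. Finally,
$$\|E_{J_l}'E_{A_l}\|_\square\le\|\bar E_{J_l}'\bar E_{A_l}\|_\square+2\nu(\bar E)\nu(E^\circ)+\nu(E^\circ)^2 .$$
Since $\delta_{\bar m}\le\sqrt{10/T}$, the right side is $O_p(T^2\theta^*)$.

In the sub-Gaussian case, we use that the squared spectral norm of a block matrix is at most the sum of the squared norms of its blocks. Lemma S.3 then gives
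$$\mathbb E\|Y^{(j)}\|^2\le C\sigma_j^2(T+Nq_j),\qquad \mathbb E\big\|Y^{(j)\prime}_{J_l}Y^{(i)}_{A_l}\big\|^2\le C\sigma_j^2\sigma_i^2\big(T^2+NT(q_j+q_i)\big).$$
By (S.4), $\|\bar E\|=O_p(\sqrt T+\sqrt N)$ and $\|\bar E_{J_l}'\bar E_{A_l}\|=O_p(T+\sqrt{NT})$. With $\|E^\circ\|=O_p(\sqrt{NT}\delta_{\bar m})$, the same three-term decomposition gives $\|E_{J_l}'E_{A_l}\|=O_p(T\theta^*)$. ∎

**Proof of Theorem 3.1.** Since $\tilde f_t-f_t=\Theta^{-1}\Lambda'u_t$,
$$\mathbb E\|\tilde f_t-f_t\|^2\le r\sigma^2/\theta. \tag{S.5}$$
As $\theta\to\infty$, Assumption 3.1 and (S.5) imply that the hypotheses on $\tilde f_t$ in Lemma S.2 hold with probability tending to one. By Lemma S.4, so does $\Delta\le c\theta$. Parts (i) and (ii) follow by averaging the bound in Lemma S.2(ii), or its square, and using (S.1), (S.5) and Lemma S.4. Part (iii) follows from Lemma S.2(i). ∎

### S.1.2 Optimality of the Split Centroid Estimator

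Let $\phi_t$ be uniform on $[-1,1]$ and $g_t$ uniform on $\{-1,1\}$, all independent for $t\in\mathbb Z$. For $0<\eta\le1/2$, take the factor
$$f_t=\phi_t+\eta g_t .$$
It is i.i.d. with $|f_t|\le3/2$ and $\mathbb E|f_t|\ge1/2$, so Assumption 3.1 holds uniformly in $\eta$. Also,
$$|f_tf_s-\phi_t\phi_s|\le3\eta. \tag{S.6}$$
We draw the loading vector $\lambda$ from a prior, independently of the factors and errors. Let $P_{\phi,g}$ be the law of the data given $(\phi,g)$, with $\lambda$ integrated out. Let $\mathcal B$ be the event that, for every $h\in\mathbb R$, the inequality $|h\hat f_t-f_t|\ge\eta$ holds for at least $T/10$ periods. On $\mathcal B$ we have $L(\hat f)\ge\eta/10$.

**Lemma S.5.** *Suppose there are laws $Q_\phi$, not depending on $g$, with $\mathrm{KL}(P_{\phi,g}\|Q_\phi)\le T/10$ for all $\phi,g$. Then every estimator has $\mathbb P(\mathcal B)\ge2/3$ for large $T$.*

**Proof.** On $\mathcal B^c$ there is an $h$ such that $g_t=\operatorname{sign}(h\hat f_t-\phi_t)$ for at least $0.9T$ periods. As $h$ varies, this sign vector takes at most $2T+1$ values.

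Let $\mathbb Q$ be the joint law under which the data are drawn from $Q_\phi$. Under $\mathbb Q$, the vector $g$ is independent of $\phi$ and the data. Hoeffding's inequality gives $\mathbb Q(\mathcal B^c)\le(2T+1)e^{-0.32T}\le e^{-0.31T}$ for large $T$. By the data processing inequality,
$$\mathbb P(\mathcal B^c)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal B^c))}\le\frac{0.1T+\log2}{0.31T}\le\frac13$$
for large $T$. ∎

It follows that any set of loading vectors with prior probability tending to one eventually contains a fixed $\lambda$ with $\mathbb P(\mathcal B\mid\lambda)\ge1/2$.

Next we construct errors that hide $g$ completely. Define a random symmetric operator on $l_2(\mathbb Z)$ by
$$\Gamma_{ts}=\frac{2\theta}N(\phi_t\phi_s-f_tf_s)\,\mathbf 1\{|t-s|<T\},\qquad\text{and put}\quad\omega=\frac{12\theta\eta T}{N}.$$
By (S.6), the entries of $\Gamma$ are at most $\omega/(2T)$ in absolute value. Hence $\|\Gamma\|\le\omega$, and each row has Euclidean norm at most $\omega/\sqrt T$. For $\omega\le1/2$ and independent standard normal variables $\zeta_{is}$, set
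$$u_{it}=\sum_s\big[(I+\Gamma)^{1/2}\big]_{ts}\zeta_{is}. \tag{S.7}$$
The process $(f_t,u_t)$ is strictly stationary. Given $(\phi,g)$, the error series are independent centered Gaussian processes with covariance $I+\Gamma$. In particular, $\mathbb Eu_tu_t'$ is a multiple of $I_N$, with the multiple in $[1/2,3/2]$.

**Lemma S.6.** *Let $\omega\le1/2$.*

*(i) If $\omega\le c_aT^{1/2-a}$ for a small constant $c_a$, the errors (S.7) satisfy the sub-Gaussian form of Assumption 3.2 with $\delta_m=(m+1)^{-a}$ and an absolute $\sigma$.*

*(ii) The process $(f_t,u_t)$ has $\alpha(h)\le\omega$ for $h\ge1$ and $\alpha(h)=0$ for $h\ge T$.*

**Proof.** (i) Take $\varepsilon_t=(\phi_t,g_t,\zeta_{1t},\dots,\zeta_{Nt})$ and expand $(I+\Gamma)^{1/2}=\sum_j\binom{1/2}{j}\Gamma^j$. Let $p=\lfloor m/T\rfloor$. The terms with $j\le p$ contribute to $u_t$ a function of $\varepsilon_{t-m},\dots,\varepsilon_{t+m}$. Row $t$ of the remaining sum has norm at most
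$$\frac12\sum_{j>p}\frac{\omega^j}{\sqrt T}\le\frac{2^{-p}\omega}{\sqrt T}.$$
For unit $v$, the corresponding part of $v'u_t$ is conditionally centered Gaussian with at most this standard deviation. Subtracting its conditional expectation given $\varepsilon_{t-m},\dots,\varepsilon_{t+m}$ at most doubles its sub-Gaussian norm. Since $m+1\le(p+1)T$, it suffices to take $c_a\le\min_{p\ge0}2^p(p+1)^{-a}$.

(ii) Let $\mathcal A_-$ be an event determined by the periods $t\le0$, and $\mathcal A_+$ one determined by the periods $t\ge h$. Condition on $(\phi,g)$. A linear combination of past errors and one of future errors then have correlation at most $\omega/(1-\omega)\le2\omega$, and zero if $h\ge T$.

For jointly Gaussian families, the maximal correlation between square integrable functions equals that between linear combinations (Kolmogorov and Rozanov, 1960). The conditional covariance of the two indicators is therefore at most $\omega$ in absolute value, and zero if $h\ge T$.

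The conditional law of the past errors depends only on $(\phi_t,g_t)_{t\le0}$, and similarly for the future. So $\mathbb P(\mathcal A_-\mid\phi,g)$ and $\mathbb P(\mathcal A_+\mid\phi,g)$ are independent. Taking expectations proves the claim. ∎

**Proof of Theorem 3.2.** Let $\lambda\sim\mathcal N(0,(2\theta/N)I_N)$. Then $\theta\le\|\lambda\|^2\le3\theta$ with probability tending to one. Write $f$ and $\phi$ for the vectors over the $T$ sample periods. Let $Q_\phi$ be the law of $N$ independent series distributed as $\mathcal N(0,I_T+(2\theta/N)\phi\phi')$.

First take i.i.d. standard normal errors. Under $P_{\phi,g}$ the series are independent and distributed as $\mathcal N(0,I_T+(2\theta/N)ff')$. Conditioning on $\lambda$ and using convexity,
$$\mathrm{KL}(P_{\phi,g}\|Q_\phi)\le\tfrac12\mathbb E\|\lambda\|^2\,\|f-\phi\|^2=\theta\eta^2T .$$
For centered Gaussian laws with covariances $\Sigma_0,\Sigma_1\succeq I$, the sum of the two divergences is
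$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big]\le\tfrac12\|\Sigma_1-\Sigma_0\|_F^2 .$$
With (S.6), this gives the second bound $\mathrm{KL}(P_{\phi,g}\|Q_\phi)\le18\theta^2\eta^2T^2/N$. Hence Lemma S.5 applies if $\eta\le c/\sqrt\theta$, and also if $\eta\le c\sqrt{N/T}/\theta$.

Now take the errors (S.7). Given $(\phi,g)$, the observed series are independent centered Gaussian vectors with covariance
$$I_T+\frac{2\theta}N(\phi\phi'-ff')+\frac{2\theta}Nff'=I_T+\frac{2\theta}N\phi\phi' .$$
Thus $P_{\phi,g}=Q_\phi$, and Lemma S.5 applies again. By Lemma S.6(i), the model is admissible if $\eta\le cN/(\theta T^{a+1/2})$.

Choose the largest of the three permitted values of $\eta$, capped at $1/2$. Since $1/\theta\le1/\sqrt\theta$, this proves the theorem. ∎

Corollary 3.1 follows from Theorems 3.1 and 3.2. In the geometric case the last term of (5) tends to zero, and the i.i.d. errors are admissible.

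### S.1.3 Consistency under Strong Mixing

**Proof of Theorem 3.3.** (i) We use the inequality of Davydov (1968): if two variables are determined by a past and a future at distance $h$, their covariance is at most $C\alpha(h)^{1/2}$ times the product of their $L^4$ norms.

For unit $v$, Hölder's inequality and the bounded fourth moments give $\mathbb E|v'f_t|\ge c$. Block averages of $|v'f_t|$ and $\|f_t\|$ have variance $O(1/T)$. A finite net of the unit sphere now yields Assumption 3.1. By Lemma S.2, (S.1) and (S.5), it remains to show that $\Delta=o_p(\sqrt N)$.

Choose $\ell=O((\log N)^{1/r_3})$ with $\alpha(\ell)\le N^{-12}$. Then $\ell=o(T)$, so $\ell\le n$ eventually. Every $L^p$ norm of $\|e_t\|$ is $O(\sqrt N)$. Let $\Xi$ be a positive semidefinite random matrix determined by periods at distance at least $\ell$ from $s$, all on one side of $s$. Applying Davydov's inequality to each of the $N^2$ entries gives
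$$\mathbb E[e_s'\Xi e_s]\le c_1\mathbb E\operatorname{tr}\Xi+CN^{-3}\big(\mathbb E\|\Xi\|^4\big)^{1/4}. \tag{S.8}$$
In particular, $\mathbb E(e_s'e_t)^2\le CN$ if $|t-s|\ge\ell$. For all other pairs it is at most $CN^2$.

Let $S=\sum_{t\in J_l}e_te_t'$. These bounds give
$$\mathbb E\operatorname{tr}S^2\le C(T^2N+T\ell N^2),\qquad \mathbb E|e_s'Se_{s'}|\le CTN\quad(s,s'\in A_l),$$
where the second uses the Cauchy–Schwarz inequality for the form $S$.

Suppose $|s-s'|\ge\ell$, with $s$ the period farther from $J_l$. Apply (S.8) at $s$ with $\Xi=Se_{s'}e_{s'}'S$, and then at $s'$ with $\Xi=S^2$. This gives
$$\mathbb E(e_s'Se_{s'})^2\le c_1^2\,\mathbb E\operatorname{tr}S^2+CT^2\le C(T^2N+T\ell N^2).$$
For $\|z\|_\infty\le1$ we have $\|E_{J_l}'E_{A_l}z\|_1^2\le T\|E_{J_l}'E_{A_l}z\|^2\le T\sum_{s,s'\in A_l}|e_s'Se_{s'}|$. At most $2T\ell$ pairs have $|s-s'|<\ell$. Therefore
$$\mathbb E\Delta^2\le CN\Big(\frac\ell T+\frac1{\sqrt N}+\sqrt{\frac\ell T}\Big)=o(N).$$

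(ii) Here $\theta=O(\sqrt{N/T})$. The construction in Section S.1.2 with i.i.d. normal errors therefore works with $\eta$ bounded away from zero.

(iii) Use the errors (S.7) with $\eta=1/2$. Then $\omega=N^{\beta-1+o(1)}$, whereas $e^{-C_\alpha T^{r_3}}=N^{-o(1)}$. By Lemma S.6(ii), the mixing condition holds for large $N$. Since $P_{\phi,g}=Q_\phi$, Lemma S.5 rules out consistency.

In both constructions, $\mathbb P(|u_{it}|>y)\le e^{-y^2/3}$ and $\mathbb P(|f_t|>y)\le e^{-y/3}$. Rescaling the factor to unit variance, and the loadings inversely, changes only constants. So Assumption 3.3 holds. ∎

### S.1.4 Sparse Factor Loadings

**Proof of Theorem 3.4.** Put $\theta=N^\beta$. If $\beta>(1-\gamma)/2$, Theorem 3.1 applies, because the last term of (5) tends to zero.

Suppose that $\beta>\kappa-\gamma$. Among $N\times r$ matrices $W$ with orthonormal columns and at most $k$ non-zero rows, let $\check W$ maximize
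$$\Phi(W)=\min_{\|v\|=1}\frac1T\sum_t|v'W'x_t|,$$
and set $\check f_t=\check W'x_t$. Let $\nu_k$ be the supremum of $T^{-1}\sum_t|v'u_t|$ over unit vectors $v$ with at most $k$ non-zero entries.

The matrix $\Lambda_S(\Lambda_S'\Lambda_S)^{-1/2}$, padded with zero rows, is feasible. By Assumption 3.1, with probability tending to one,
$$c\sqrt\theta-\nu_k\le\Phi(\check W)\le C_f\min_{\|v\|=1}\|\Lambda'\check Wv\|+\nu_k .$$
If $\nu_k=o_p(\sqrt\theta)$, then $H=(\check W'\Lambda)^{-1}$ is $O_p(\theta^{-1/2})$. Since $H\check f_t-f_t=H\check W'u_t$, we obtain $L(\check f)=O_p(\nu_k/\sqrt\theta)=o_p(1)$.

To bound $\nu_k$, fix $\epsilon>0$ and let $m=\lceil N^\epsilon\rceil$. Replacing $u_t$ by its conditional expectation given $\varepsilon_{t-m},\dots,\varepsilon_{t+m}$ changes $\mathbb E\nu_k$ by at most $\sigma\sqrt N\delta_m=o(1)$. Apply (S.3) on each residue class modulo $2m+1$, with $\mathcal V$ the set of $k$-sparse unit vectors. For a class of size $p$ and any $q\ge2$, the Khintchine and Minkowski inequalities give
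$$\mathbb E\sup_{v\in\mathcal V}|v'w|\le\sqrt k\,\mathbb E\|w\|_\infty\le C_qN^{1/q}\sqrt{kp}.$$
Hence $\mathbb E\nu_k\le C+C_qN^{1/q}\sqrt{km/T}$. This is $o(\sqrt\theta)$ for small $\epsilon$ and large $q$.

Finally, let $\beta<\beta^*$. Use the factor of Section S.1.2 with $\eta=1/2$ and i.i.d. standard normal errors. Let the loadings be independent, equal to $\pm b$ with probability $k/(4N)$ each and zero otherwise, where $b^2=4\theta/k$. With probability tending to one, $\lambda$ has at most $k$ non-zero entries and $\|\lambda\|^2\ge\theta$.

Let $Q_\phi$ be the law of the errors alone. Since $b^2\|f\|^2\le9\theta T/k\to0$, the $\chi^2$-divergence for one series is
$$\Big(\frac k{2N}\Big)^2\big(\cosh(b^2\|f\|^2)-1\big)\le\frac{C\theta^2T^2}{N^2}.$$
Thus $\mathrm{KL}(P_{\phi,g}\|Q_\phi)\le C\theta^2T^2/N=o(T)$, and Lemma S.5 rules out consistency. ∎

## S.2 Implementation Issues

Alon and Naor (2006) give a deterministic polynomial-time algorithm, based on semidefinite programming, that finds sign vectors $b,z$ with $b'Kz\ge\rho\|K\|_\square$ for any matrix $K$, where $\rho>0$ is an absolute constant. Given $r$, the estimator (4) needs $2r$ calls to this algorithm on $n\times n$ matrices and $O(NT^2)$ further operations. Lemma S.2 holds for every choice of signs satisfying (3), so the exact maximizer is never required.

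## S.3 Competing Approaches

**Proposition S.1.** *Let $r=1$ and $u_{it}=\zeta_{it}+\zeta_{i,t-1}$, where all $f_t$ and $\zeta_{it}$ are independent standard normal. Let $1\le\theta=\|\Lambda\|^2=o(N/T)$. Then the PCA factor estimate $\hat v$, the leading unit eigenvector of $X'X$, satisfies $\hat v'f/\|f\|=o_p(1)$. The split centroid estimator is consistent in this model whenever $\theta\gg\sqrt{N/T}$.*

**Proof.** Let $U$ be the $N\times T$ error matrix, and let $\Psi$ be the covariance matrix of one of its rows. The eigenvalues of $\Psi$ are $2+2\cos(j\pi/(T+1))$. Since $T=o(N)$, the sample covariance bound for independent Gaussian vectors gives $\|U'U/N-\Psi\|=O_p(\sqrt{T/N})$ (Vershynin, 2018, Theorem 4.7.1). Also $\|\Lambda f'\|^2/N=O_p(\theta T/N)=o_p(1)$. Hence $\|X'X/N-\Psi\|=o_p(1)$, and so $\hat v'\Psi\hat v=4-o_p(1)$.

Fix $\epsilon\in(0,1)$, and let $\Pi$ project on the leading $\lceil\epsilon T\rceil$ eigenvectors of $\Psi$. The other eigenvalues stay bounded away from $4$, so $\|(I-\Pi)\hat v\|=o_p(1)$. On the other hand, $\|\Pi f\|^2/\|f\|^2\to\epsilon$ in probability. Therefore $|\hat v'f|/\|f\|\le\sqrt\epsilon+o_p(1)$, and $\epsilon$ was arbitrary.

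The last claim is Theorem 3.1 with $\delta_m=0$ for $m\ge1$. ∎
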